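# Piecewise-Stationary Bandits with Knapsacks: A Short Proof with One Price

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Zhang and Cheung (2024) on Bandits with Knapsacks (Bwk) in piecewise-stationary environments. Suppose that all mean rewards and consumptions lie in $[\eta_{\min},\eta_{\max}]$. The theorem states that their algorithm IRES-CM has competitive ratio $O(\log(\eta_{\max}/\eta_{\min}))$ against a dynamic benchmark. The original proof follows an optimal solution of the benchmark through every reward-consumption ratio interval. Ours applies weak duality once, at a price set by the highest interval that spends most of its reserve. We keep the algorithm and the order of the additive loss, and obtain a smaller leading constant and failure probability.

## 1 Introduction

In a Bwk problem, a decision maker (DM) pulls one arm in each of $T$ rounds. A pull earns a random reward and uses a random amount of a resource, and only the outcome of the pulled arm is seen. The DM seeks a large total reward from $B$ units of the resource. For stationary outcomes, Badanidiyuru et al. (2018) obtain sublinear regret.

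For adversarial outcomes, Immorlica et al. (2019) and Kesselheim and Singla (2020) obtain logarithmic competitive ratios against a *static benchmark*, which keeps one distribution over arms throughout. Liu et al. (2022) bound the regret against a *dynamic benchmark* in terms of local and global variation. Zhang and Cheung (2024) need no bound on the global variation when the means are piecewise constant and bounded away from zero. Their Theorem 4.2 is our subject, and theirs is the only earlier proof of it that we know.

Our method comes from the literature on online allocation. Buchbinder et al. (2007) certify competitive ratios by weak duality. Zhou et al. (2008) bound the offline knapsack optimum through their algorithm's final threshold. Cheung et al. (2018) read dual variables off the final inventory of each sample path in a model with learning. Splitting a benchmark into a price term and a surplus term is also familiar from prophet inequalities (Samuel-Cahn, 1984). What we add is the observation that a single price suffices for IRES-CM, although the algorithm itself maintains no price.

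**Our contributions.** Firstly, on **analysis** (see Sections 2.3 and 4.3), we compare the algorithm with one arm at a time. This removes the need to approximate an optimal mixture of arms, to study how that mixture responds to estimation error, or to share rewards among neighboring intervals. Secondly, on **performance guarantee** (see Section 4.2), we prove an explicit bound with competitive ratio $5\alpha^3M$, where $\alpha>1$ is the algorithm's parameter and $M=\lceil\log_\alpha(\eta_{\max}/\eta_{\min})\rceil$. The original proof gives $10\alpha^4M/(1-o(1))$. Our proof consists of Lemma 2.2, Section 4.3 and Appendices B and C, and invokes no result from the papers above.

## 2 Model

### 2.1 Problem formulation

**Problem dynamics.** There is a set $\mathcal K$ of $K$ arms, together with a null arm that earns and consumes nothing. In round $t$, arm $a$ has outcome $(R_t(a),C_t(a))\in[0,1]^2$. Its mean, given all earlier outcomes and the DM's random choices up to and including round $t$, is $(r_t(a),c_t(a))$. These means are fixed in advance and are constant on each of $L$ consecutive *stationary pieces*. The DM knows neither $T$, the pieces, nor the means. The DM pulls $a_t$, observes its outcome, and must keep $\sum_t C_t(a_t)\le B$, where $B\le T$. We write $\mathrm{REW}=\sum_t R_t(a_t)$.

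**Goal and benchmark.** Let $\Delta=\{x\in\mathbb R_{\ge0}^{\mathcal K}:\sum_a x(a)\le1\}$, with the missing mass placed on the null arm. The benchmark is the fluid approximation

$$
\mathrm{opt(FA)}=\max\Big\{\sum_{t=1}^T r_t\cdot y_t\ :\ \sum_{t=1}^T c_t\cdot y_t\le B,\ \ y_t\in\Delta\text{ constant on each piece}\Big\}.
$$

The algorithms solve the one-round programs

$$
\mathrm{LP}(r,c,b):\qquad \max\{r\cdot x\ :\ c\cdot x\le b,\ x\in\Delta\}.
$$

### 2.2 Assumptions and discussions

**Assumption 2.1.** The DM knows numbers $0<\eta_{\min}<\eta_{\max}\le1$ such that $r_t(a),c_t(a)\in[\eta_{\min},\eta_{\max}]$ for all $t$ and all $a\in\mathcal K$.

Fix a constant $\alpha>1$, and put $\Lambda=\log_\alpha(\eta_{\max}/\eta_{\min})$ and $M=\lceil\Lambda\rceil$. The assumption provides two grids.

The *spending levels* are $b_q=\eta_{\min}\alpha^q$ for $q=0,\dots,M$. For every $t$ and $a$, some level satisfies

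$$
c_t(a)\le b_q\le\alpha\,c_t(a).\tag{1}
$$

The *ratio intervals* are $(\alpha^m,\alpha^{m+1}]$ for $m=-M,\dots,M-1$. A number below or above all of them is assigned to interval $-M$ or $M-1$, respectively. For every $t$ and $x\in\Delta$,

$$
\alpha^{-M}\,c_t\cdot x\le r_t\cdot x\le\alpha^{M}\,c_t\cdot x.\tag{2}
$$

### 2.3 High-level idea of our proof

**Bounding opt(FA) by a price.** For $\lambda\ge0$, define the *surplus* of round $t$ by

$$
u_t(\lambda)=\max_{a\in\mathcal K}\big(r_t(a)-\lambda c_t(a)\big)^+\in[0,1].
$$

**Lemma 2.2 (Weak duality).** *For every $\lambda\ge0$, we have $\mathrm{opt(FA)}\le\lambda B+\sum_t u_t(\lambda)$.*

*Proof.* For an optimal $(y_t)$, sum the inequalities $r_t\cdot y_t\le\lambda\,c_t\cdot y_t+u_t(\lambda)$ over the rounds with $y_t\ne0$. ∎

**Choosing the price.** The lemma holds for all $\lambda$, so we may choose $\lambda$ after the run. The algorithms reserve $B/(2M)$ units for each interval and cycle through the spending levels. We place $\lambda$ slightly above the highest interval whose reserve is largely spent.

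That reserve alone has earned $\Omega(\lambda B/M)$, which pays for the first term. For the second term, take an arm with positive surplus. At the level given by (1), the LP solution earns as much as this arm and spends at most $\alpha$ times as much. Its ratio therefore lies in a higher interval, which still has inventory. So the surplus is collected once in every $M+1$ rounds.

## 3 Warm-up: Full-feedback deterministic outcome setting

This section shows the argument without noise; Section 4 does not depend on it. Outcomes equal their means and are seen before each decision. The DM may play any $x\in\Delta$, earning $r_t\cdot x$ and consuming $c_t\cdot x$.

### 3.1 Inventory REServing (IRES) algorithm

In round $t$, the algorithm IRES of Zhang and Cheung (2024) sets $q=(t-1)\bmod(M+1)$ and proposes an optimal solution $x_t$ of $\mathrm{LP}(r_t,c_t,b_q)$. The proposal is assigned to the interval of $r_t\cdot x_t/c_t\cdot x_t$. If that interval has been charged at most $B/(2M)-1$ so far, then $x_t$ is played and its consumption is charged there. Otherwise the proposal is rejected.

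### 3.2 Performance guarantee of IRES

**Theorem 3.1.** *Suppose that $B>2M$, and that FA has an optimal solution which is nonzero only on pieces of length at least $M+1$. Then IRES earns*

$$
\mathrm{REW}\ge\frac{1-2M/B}{5\alpha^2M}\,\mathrm{opt(FA)}.
$$

### 3.3 Analysis

Let $m^*$ be the highest interval that rejects a proposal, and set $\lambda=\alpha^{m^*+2}$. Then $\mathrm{REW}\ge\alpha^{m^*}(B/(2M)-1)$. If nothing is rejected, set $\lambda=0$. In both cases,

$$
\lambda B\le\frac{2\alpha^2M}{1-2M/B}\,\mathrm{REW}.
$$

Take a piece of length at least $M+1$ with positive surplus, attained by arm $a$. By (2), $\lambda<\alpha^M$. Choose $q$ by (1). Arm $a$ is feasible at level $q$, so the proposal at that level earns at least $r_t(a)\ge u_t(\lambda)$. Its ratio is at least $r_t(a)/(\alpha c_t(a))>\lambda/\alpha$, so it is never rejected.

Level $q$ occupies at least a $1/(2M+1)$ fraction of the piece. The total surplus of all such pieces is thus at most $3M\cdot\mathrm{REW}$. The other pieces contribute nothing in the proof of Lemma 2.2, and adding the two bounds proves the theorem. ∎

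## 4 Bandit-feedback stochastic outcome setting

We now return to the model of Section 2.

### 4.1 Inventory REServing with change monitoring (IRES-CM) algorithm

Fix a confidence parameter $\delta\in(0,1/e]$, let $z=\log(1/\delta)$, and put

$$
N=\left\lceil\frac{27\log(2/\delta)}{(1-1/\sqrt\alpha)^2\,\eta_{\min}}\right\rceil,\qquad
\gamma_t=\min\left\{1,\ M\sqrt{\frac{Kz(1+\log K)}{Nt}}\right\}.
$$

A *block* for arm $a$ pulls $a$ in $N$ consecutive rounds, and then replaces the estimates $\hat r(a),\hat c(a)$ by the averages over those rounds.

---

**Algorithm 1** IRES-CM (Zhang and Cheung, 2024)

Run one block for each arm. Then run *epochs* until the horizon ends. An epoch starting in round $t$ proceeds as follows.

1. With probability $\gamma_t$, run a block for a uniformly random arm.
2. Otherwise run a *sweep* of $M+1$ rounds, one for each $q=0,\dots,M$. In the round $s$ with level $q$:
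   - Propose an optimal solution $x_s$ of $\mathrm{LP}(\hat r,\hat c,b_q)$, and assign it to the interval of $\hat r\cdot x_s/\hat c\cdot x_s$.
   - If that interval has been charged at most $B/(2M)-1$, *accept*: pull $a_s\sim x_s$ and charge $C_s(a_s)$ to the interval.
   - Otherwise *reject*: pull the null arm.

The run *halts* as soon as its total consumption exceeds $B-1$.

---

We have made explicit the rounding of $N$, the cap on $\gamma_t$, and the halting rule used in the original analysis. Ties in the LP and ratios with zero denominator may be resolved arbitrarily. Note that no interval is ever charged more than $B/(2M)$.

### 4.2 Performance guarantee of IRES-CM

Define

$$
S=\sqrt{KNT\,z(1+\log K)},\qquad D=(6M+4L)\,S.
$$

As in Zhang and Cheung (2024), the notations $\tilde O$ and $\tilde\Omega$ suppress factors in $M$, $z$ and $1+\log K$. Both $D$ and $20MD$ are $\tilde O(L\sqrt{KNT})$.

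**Assumption 4.1.** $B\ge20MD$.

The original assumption is $\min\{B,\mathrm{opt(FA)}\}\ge\tilde\Omega(L\sqrt{KNT})$. We specify the suppressed factor and drop the condition on $\mathrm{opt(FA)}$.

**Theorem 4.2.** *Let $\alpha>1$. Under Assumptions 2.1 and 4.1, with probability at least $1-(KL+T)\delta$, IRES-CM earns*

$$
\mathrm{REW}\ \ge\ \frac{\mathrm{opt(FA)}-D}{5\alpha^3M}-2\sqrt{Tz}
\ =\ \frac{\mathrm{opt(FA)}-\tilde O(L\sqrt{KNT})}{5\alpha^3M}.
$$

Since $N=\tilde O(1/\eta_{\min})$, the additive loss is sublinear when $L=o(\sqrt{T\eta_{\min}})$, with $K$ and the suppressed factors held fixed. The competitive ratio is then $O(M)$.

*Remark 4.3 (Recovering the original statement).* Theorem 4.2 of Zhang and Cheung (2024) has the factor $(1-o(1))/(10\alpha^4\Lambda)$ in place of our $1/(5\alpha^3M)$, and failure probability $2K(\Lambda L+T)\delta$. Our failure probability is smaller, because $KL+T\le2KT$. Taking $\delta\le1/e$ loses nothing, since otherwise their failure bound exceeds one for $T\ge2$.

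When $\Lambda\ge1/2$, we have $5\alpha^3M\le10\alpha^3\Lambda$, so their bound follows as printed. For every $\Lambda>0$, it follows with $\Lambda$ rounded up to $M$, which is the form derived in their Appendix C.4. Some rounding is necessary near zero. If $\Lambda<1/(10\alpha^4)$, take $B=T$, $\delta=T^{-2}$ and one arm with $R_t=C_t=1$; the unrounded bound would exceed $T$ for large $T$.

*Remark 4.4 (Known $L$).* If $\gamma_t$ is multiplied by $\sqrt L$ before capping, then Theorem 4.2 holds with $D=10M\sqrt L\,S=\tilde O(\sqrt{LKNT})$ in both the assumption and the conclusion (see Appendix C.2). This recovers Remark 4.3 of the original paper.

### 4.3 Analysis

We have $T\ge B\ge20MD\ge200MS$ and $S^2\ge KNzT$. Together with $N\ge27$ and $z\ge1$, this gives

$$
T\ge200MS,\qquad S\ge MKNz\ge27z.\tag{3}
$$

Put $\beta=\alpha^{1/4}$. Call a sweep *good* if its $M+1$ scheduled rounds lie in one piece, and every estimate $\hat r(a),\hat c(a)$ is within a factor $\beta$ of the corresponding mean on that piece. Let $\mathcal G_m$ be the set of rounds of good sweeps in which interval $m$ accepts a proposal. The mean reward of all these rounds is

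$$
W=\sum_m\sum_{t\in\mathcal G_m}r_t\cdot x_t .
$$

The next lemma, proved in Appendix C.1, contains all the probability that we need.

**Lemma 4.5.** *With probability at least $1-(KL+T)\delta$, the following hold.*

*(a) At most $D$ rounds are played outside good sweeps before the run ends or halts.*

*(b) For every $m$, $\ \sum_{t\in\mathcal G_m}C_t(a_t)\le\frac43\sum_{t\in\mathcal G_m}c_t\cdot x_t+2z$.*

*(c) $\mathrm{REW}\ge W-2\sqrt{Tz}$.*

Fix a run on which (a)–(c) hold. Call interval $m$ *saturated* if

$$
\sum_{t\in\mathcal G_m}c_t\cdot x_t\ge\frac B{3M}.
$$

Let $m^*$ be the highest saturated interval, and set $\lambda=\alpha^{m^*+2}\beta^2$. If no interval is saturated, set $\lambda=0$.

**Claim 1.** An unsaturated interval never rejects. If there is such an interval, the run never halts.

**Claim 2.** $\lambda B\le3\alpha^3MW$.

**Claim 3.** $\sum_t u_t(\lambda)\le D+2\alpha^3MW$.

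**Proof of Theorem 4.2.** Lemma 2.2 and Claims 2 and 3 give $\mathrm{opt(FA)}\le D+5\alpha^3MW$. Now apply (c). ∎

**Proof of Claim 1.** Let $m$ be unsaturated. By (a) and (b), the total charge to $m$ plus the consumption of all blocks is at most

$$
\frac43\cdot\frac B{3M}+2z+D\ \le\ \frac B{2M}-1 .
$$

Here we used $2z+1\le S\le D/9$, from (3), and $10D/9\le B/(18M)$, from Assumption 4.1. Hence $m$ never rejects. Each of the other $2M-1$ intervals is charged at most $B/(2M)$, so the total consumption is at most $B-1$. ∎

**Proof of Claim 2.** We may assume that $m^*$ exists. Every $t\in\mathcal G_{m^*}$ satisfies

$$
r_t\cdot x_t\ge\alpha^{m^*}\beta^{-2}\,c_t\cdot x_t .
$$

For $m^*>-M$, this holds because the estimated ratio exceeds $\alpha^{m^*}$ and the sweep is good. For $m^*=-M$, it follows from (2). Summing over $\mathcal G_{m^*}$ and using $\beta^4=\alpha$, we get

$$
W\ge\frac{\alpha^{m^*}}{\beta^2}\cdot\frac B{3M}=\frac{\lambda B}{3\alpha^3M}.\qquad∎
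$$

**Proof of Claim 3.** If the top interval $M-1$ is saturated, then $\lambda>\alpha^M$ and every surplus is zero by (2). So assume that it is unsaturated. By Claim 1 the run lasts all $T$ rounds. By (a), the rounds outside good sweeps have total surplus at most $D$.

Consider a good sweep with means $(r,c)$ and per-round surplus $u=r(a)-\lambda c(a)>0$. Choose $q$ by (1), and let $x$ be the sweep's proposal at level $q$. Putting mass $1/\beta$ on arm $a$ is feasible for $\mathrm{LP}(\hat r,\hat c,b_q)$, since $\hat c(a)/\beta\le c(a)\le b_q$. Therefore

$$
\hat r\cdot x\ge\frac{\hat r(a)}\beta\ge\frac{r(a)}{\beta^2},\qquad \hat c\cdot x\le b_q\le\alpha\,c(a).\tag{4}
$$

If $m^*$ exists, (4) shows that the estimated ratio of $x$ exceeds $\lambda/(\alpha\beta^2)=\alpha^{m^*+1}$. As $m^*<M-1$, the interval of $x$ is above $m^*$ and so is unsaturated. If $m^*$ does not exist, every interval is unsaturated. In either case, $x$ is accepted by Claim 1.

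By (4), this round adds $r\cdot x\ge\hat r\cdot x/\beta\ge u/\beta^3$ to $W$. The sweep's total surplus $(M+1)u$ is thus at most $(M+1)\beta^3\le2\alpha^3M$ times its contribution to $W$. Summing over good sweeps proves the claim. ∎

## A Comparing our proof with existing literature

The table lists the main steps of Zhang and Cheung (2024), in their numbering, and what replaces each.

| Original proof | This proof |
|---|---|
| Decompose an optimal solution of FA by ratio, and find a level that approximates it in both consumption and ratio (Section 2.3, Claim 3). | Weak duality, Lemma 2.2. |
| Prove three two-sided comparisons among the empirical LP, the true LP and FA (Lemma B.3). | One feasible point, in (4). |
| Split the intervals into two classes, count rewards over windows of five intervals, and treat the lowest level separately (Appendix C.4.1). | One interval $m^*$, in Claims 2 and 3. |
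| Subtract the reward lost when the total budget runs out (Appendix C.4.1). | Halting forces the top interval to be saturated, and then every surplus is zero. |

Lemma 4.5 follows their plan of bounding estimation error, exploration rounds and rounds with outdated estimates (their Appendices B.6 and B.7). We replace their coupon-collector calculation by a union bound, and their two concentration inequalities by one.

## B Auxiliary results

The following martingale Chernoff bound is standard; see Kuszmaul and Qi (2021) for related forms.

**Lemma B.1.** *Let $X_1,\dots,X_n\in[0,1]$ be adapted to a filtration $(\mathcal F_i)$. Put $X=\sum_iX_i$ and $\mu=\sum_i\mathbb E[X_i\mid\mathcal F_{i-1}]$. For fixed $s\in(0,1/2]$, $w>0$ and either choice of sign, with probability at least $1-e^{-w}$,*

$$
\pm(X-\mu)\le\tfrac23s\mu+w/s .
$$

*In particular, $X\le\frac43\mu+2z$ with probability at least $1-\delta$.*

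*Proof.* Let $\sigma=\pm s$. Convexity gives $e^{\sigma X_i}\le1+(e^\sigma-1)X_i$, so successive conditioning yields $\mathbb E\exp(\sigma X-(e^\sigma-1)\mu)\le1$. By Markov's inequality, with probability at least $1-e^{-w}$,

$$
\sigma(X-\mu)\le(e^\sigma-1-\sigma)\mu+w\le\tfrac23s^2\mu+w.
$$

Divide by $s$. For the last statement, take $s=1/2$ and $w=z$. ∎

## C Proofs

### C.1 Proof of Lemma 4.5

**Accuracy of blocks.** Let $\epsilon=(1-1/\sqrt\alpha)/3$. Condition on the history at the start of the $j$-th block, including its arm, and suppose that its $N$ scheduled rounds lie in one piece. The arm's total reward over these rounds has mean $\mu\ge N\eta_{\min}\ge3\log(2/\delta)/\epsilon^2$, and the same is true of its total consumption.

Apply Lemma B.1 with $s=\epsilon$, $w=\log(2/\delta)$ and both signs. Each total has relative error at most $\epsilon$, except with probability $\delta$. Since $(1-\epsilon)^3\ge1-3\epsilon=\alpha^{-1/2}$, we have $[1-\epsilon,1+\epsilon]\subseteq[1/\beta,\beta]$. At most $T/N$ blocks are completed. So, except with probability $2T\delta/N$, every completed block that lies in one piece gives estimates within a factor $\beta$.

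**Rounds in blocks.** The definition of $S$ and (3) give

$$
\sum_{t\le T}\gamma_t\le\frac{2MS}N,\qquad \gamma_t\ge\gamma_T=\frac{MS}{NT}\quad(t\le T).
$$

A non-initial block starts in round $t$ with conditional probability at most $\gamma_t$. By Lemma B.1 and (3), except with probability $\delta$, the number of rounds in blocks is at most

$$
KN+N\Big(\frac43\cdot\frac{2MS}N+2z\Big)\le3S+\frac83MS\le6MS.
$$

**Rounds in sweeps that are not good.** Let $n=\lceil S/M\rceil$, and fix a piece and an arm. Each epoch is a block for this arm with conditional probability at least $\gamma_T/K$. The probability that at least $n$ epochs start in the piece, and none of the first $n$ is a block for this arm, is therefore at most

$$
e^{-n\gamma_T/K}\le e^{-S^2/(KNT)}\le\delta .
$$

Exclude these $KL$ events. If fewer than $n$ epochs start in a piece, then fewer than $n$ sweeps start there. Otherwise, the first $n$ epochs include a block for every arm, and hence at most $n-1$ sweeps. Every later sweep starting in the piece takes all its estimates from blocks inside the piece. It is therefore good unless it overruns the end of the piece, which at most one sweep does.

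So at most $n$ sweeps per piece fail to be good. By (3), the number of rounds in these sweeps is at most

$$
L(M+1)n\le2L(S+M)\le4LS.
$$

Adding the rounds in blocks proves (a).

**Realized outcomes.** The proposal $x_t$ and the event $t\in\mathcal G_m$ are determined before $a_t$ is drawn. Given the history up to that moment, $\mathbf 1(t\in\mathcal G_m)\,C_t(a_t)$ has mean $\mathbf 1(t\in\mathcal G_m)\,c_t\cdot x_t$. Lemma B.1 gives (b) for all $m$, except with probability $2M\delta$.

Likewise, the rewards in $\bigcup_m\mathcal G_m$ have conditional means summing to $W\le T$. Apply Lemma B.1 with the minus sign, $w=z$ and $s=\sqrt{z/T}$, which is at most $1/2$ by (3). This gives (c), except with probability $\delta$.

The total failure probability is at most $(KL+2T/N+2M+2)\delta$. Since $N\ge27$ and $T\ge200M$, this is at most $(KL+T)\delta$. ∎

### C.2 Proof of Remark 4.4

With the new $D$, we still have (3) and $D\ge10S$, and now $\gamma_T=\sqrt L\,MS/(NT)$. Only the two counts in Appendix C.1 change. Blocks occupy at most $6M\sqrt L\,S$ rounds. With $n=\lceil S/(M\sqrt L)\rceil$, the sweeps that are not good occupy at most

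$$
L(M+1)n\le2\sqrt L\,S+2ML\le4M\sqrt L\,S
$$

rounds, because $\sqrt L\le\sqrt T\le S$. Thus Lemma 4.5 holds with $D=10M\sqrt L\,S$, and Section 4.3 applies unchanged. ∎
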